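# Non-Adaptive Exploration for a Regularized Joint Q Learner: Climb Games Have a Threshold at Five Players

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Liang, Wu and Fang motivate the meta-exploration method MESA with a two-player climb game that has $U$ actions per player. Their regularized joint Q learner needs $\Omega(U^2)$ steps of uniform exploration, but is much faster when exploration uses prior knowledge of the game. This paper asks how much can be gained without such knowledge. We extend the learner to $n$ players by using an interaction tensor, and optimize over all non-adaptive exploration strategies. Rewards are noiseless and the optimal joint action is unknown.

Let $U\to\infty$ with the other parameters fixed. For any fixed success probability sufficiently close to but below one, the optimal number of samples is $\Theta(U^n)$ for $n=2,3,4$ and only $\Theta(U^2)$ for every $n\ge5$. The fast strategy makes the learner select an optimal joint action that it has never tried. With four players, $\Theta(U^2)$ samples are optimal for any fixed success probability below $1/16$. Certain success costs $\Theta(U^n)$ for every $n\ge2$.

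## 1 Introduction

A cooperative value learner generalizes from the joint actions it has tried to those it has not. When miscoordination is penalized, this generalization can point away from the optimum, because each component of the best joint action looks bad on its own. Exploration must then supply data that overcome the learner's bias.

Zhang et al. [14] study this effect in the two-player climb game. Their Q function has an unpenalized additive part and a penalized interaction part, and they analyze its expected log-likelihood. With $U$ actions per player and a small reward gap $\delta$, uniform exploration needs $\Omega(U^2/\delta)$ steps, and $\epsilon$-greedy exploration obeys a stronger lower bound. A strategy that knows the optimum lies on the diagonal needs $O(1)$ steps. Since $n$ players have $U^n$ joint actions, this contrast motivates MESA, which learns such structure from training tasks.

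These lower bounds concern two particular strategies. Must every strategy without prior knowledge pay for the whole joint action space?

We answer this question for non-adaptive strategies, which may be randomized and correlated across players and time but do not react to rewards. We use noiseless rewards and the tensor extension of the same learner, fitted to the samples actually collected. The answer is not monotone in the number of players (Table 1).

| Players | $0<\rho<1/16$ | $1-\varepsilon\le\rho<1$ | $\rho=1$ |
|---|---|---|---|
| $n=2$ | $\Theta(U^2)$ | $\Theta(U^2)$ | $\Theta(U^2)$ |
| $n=3$ | $\Theta(U^3)$ | $\Theta(U^3)$ | $\Theta(U^3)$ |
| $n=4$ | $\Theta(U^2)$ | $\Theta(U^4)$ | $\Theta(U^4)$ |
| $n\ge5$ | $\Theta(U^2)$ | $\Theta(U^2)$ | $\Theta(U^n)$ |

*Table 1: Optimal number of non-adaptive samples for success probability $\rho$, as $U\to\infty$ with all other parameters fixed. The constant $\varepsilon>0$ is that of Theorem 4.3.*

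For two and three players, repeatedly sweeping the joint action space is optimal in order, and its leading constant becomes optimal as $\rho\to1$. For five or more players, a strategy with no knowledge of the optimum saves a factor of order $U^{n-2}$. It reserves a small fraction of the actions and uses them to make the least-squares fit amplify a weak interaction signal. Four players form the boundary, where both behaviors occur.

## 2 Related Work

The climb game goes back to Claus and Boutilier [2]. The closest work is [14], from which we take the game, the learner and the question of exploration efficiency. Mahajan et al. [8] prove suboptimality of QMIX under uniform and $\epsilon$-greedy visitation. Liu et al. [6] show the benefit of exploring a subspace in a matrix game whose payoff depends on one player. These results analyze specified strategies, while our lower bounds cover every non-adaptive strategy for the learner we study.

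The additive part of the learner is the value decomposition of VDN [10]. Wang et al. [13] compute its fit in closed form under product data distributions. They also observe that without this assumption the fit can encode general least-squares problems with binary matrices. Weighted QMIX [9], greedy-based value representation [12] and multi-round factorization [11] address suboptimal fits by changing weights or targets in response to rewards. We leave the learner unchanged and choose all data before seeing any reward.

Several of our tools are classical. Using auxiliary variables to encode linear arithmetic and repeated doubling is standard in reductions between linear systems [3, 5]. Alon and Vũ [1] study how ill-conditioned a zero-one matrix can be. Our lower bounds use regression leverage [4], the Loomis–Whitney inequality [7] and Hall's marriage theorem.

## 3 Preliminaries

**Climb Games.** There are $n\ge2$ players with $U\ge3$ actions each, and $\mathcal A=[U]^n$. For a *target* $s\in\mathcal A$, let $N_s(a)=|\{i:a_i=s_i\}|$. Fix $\delta\in(0,1)$ and write $\gamma=1-\delta$. The reward is

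$$
R_s(a)=\begin{cases}1,&N_s(a)=n,\\ \gamma,&N_s(a)=0,\\ 0,&\text{otherwise.}\end{cases}
$$

This is the game of [14] with each player's actions relabeled arbitrarily.

**The Learner.** The joint Q function is $q=W+g$. Here $W$ is an arbitrary tensor on $\mathcal A$, and $g(a)=d+\sum_i\theta_i(a_i)$ is *additive*. Given weights $c:\mathcal A\to[0,\infty)$, not all zero, the learner minimizes

$$
\kappa\sum_a c(a)\big(q(a)-R_s(a)\big)^2+\sum_a W(a)^2, \tag{1}
$$

where $\kappa>0$. Among minimizers it takes the one with least $\|\theta\|_2$, denoted $q_s=W_s+g_s$. The weights *solve* $s$ if $s$ is the unique maximizer of $q_s$.

For $n=2$, this is the learner of [14] with $\kappa=\sigma_w^2/\sigma_e^2$, and solving is their equivalent optimality with ties excluded. Taking $c$ to be the expected visit counts gives their *expected objective*.

**Exploration Cost.** A *schedule* is a list of $T$ joint actions, and its weights are its visit counts. A *non-adaptive strategy* is a distribution over schedules that does not depend on $s$. Let $T_n(U,\rho)$ be the least $T$ for which some such strategy solves each target with probability at least $\rho$.

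Equivalently, $T_n(U,\rho)$ is the least length of a single schedule that solves at least $\rho U^n$ targets. One direction follows by averaging over targets. For the other, each player relabels its actions by an independent uniform permutation.

Asymptotic notation refers to $U\to\infty$ with $n,\delta,\kappa,\rho$ fixed. We put

$$
c_*=\left\lceil\frac{n(1-\delta)}{\kappa\delta}\right\rceil .
$$

## 4 Exploration Challenge in the Climb Game

The difficulty is visible in the decomposition

$$
R_s=\gamma(1-N_s)+y_s, \tag{2}
$$

where $0\le y_s\le n$ and $y_s(a)=0$ whenever $N_s(a)\le1$. The first term is additive, so the learner fits it at no cost. It is *minimized* at the target. Any correction must come from visited joint actions with $N_s(a)\ge2$, which we call *hits* of $s$.

### 4.1 Any Number of Players

**Theorem 4.1 (general bounds).** *For $n\ge2$, $U\ge3$ and $0<\rho\le1$,*

$$
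\frac{(\rho-U^{-n})U^2}{\binom n2}\le T_n(U,\rho)\le c_*U^n .
$$

*Moreover, any nonnegative weights, integral or not, that solve all targets satisfy*

$$
\sum_a c(a)\ge\frac{U-2}{\kappa}\Big((1-\delta)(U-1)^{n-1}-1\Big). \tag{3}
$$

The first lower bound reflects the need for a hit, and the upper bound comes from $c_*$ sweeps of $\mathcal A$. Inequality (3) follows from a trace identity and also applies to the expected objective. Under that objective uniform exploration solves either all targets or none, so it needs $\Omega(U^n)$ steps. The proof is in Appendix A.2.

### 4.2 Small Teams

**Theorem 4.2 (two and three players).** *For $n\in\{2,3\}$ and fixed $0<\rho\le1$,*

$$
T_n(U,\rho)\ge(\rho-o(1))\,c_*U^n .
$$

At $n=2$, this gives the $U^2/\delta$ dependence of [14] for every non-adaptive strategy, in the sampled model and for large $U$.

For intuition, take $n=3$ and suppose that $(s_1,s_2,h)$ and $(u,v,h)$ have both been visited. Typically the fit at these points is close to $\gamma(1-N_s)$. The additive part then prefers $(u,v)$ to $(s_1,s_2)$, whatever the third player does. Avoiding this comparison requires a separate action $h$ for each pair, and only $U$ are available. Appendix A.3 gives the proof.

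With four players, the other two players have $U^2$ joint actions, which is just enough to avoid this obstruction. A different one appears at high success probability.

**Theorem 4.3 (four players).** *There is $\varepsilon=\varepsilon(\delta,\kappa)>0$ such that $T_4(U,1-\varepsilon)\ge\varepsilon U^4$ for all sufficiently large $U$.*

The proof, in Appendix A.4, shows that a shorter schedule would have to match pairs of actions with complementary pairs almost bijectively. The reward at a matched joint action does not reveal which half agreed with the target. We show that the matchings cannot overlap enough to resolve this ambiguity.

## 5 Method

We now construct a set $D$ of $O(U^2)$ joint actions for $n\ge4$. One part of $D$ makes the fit measure each digit of the target. The other part amplifies these measurements until they outweigh the first term of (2).

### 5.1 Measuring the Target

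Choose integers $m\ge2$ and $2\le r\le n-2$, and let $Z=\{0,\dots,m-1\}$. Each player labels $m^r$ of its actions by the *words* in $Z^r$. The zero word is its *default* action, played whenever no other action is specified. All further actions introduced below are distinct from the words and from each other.

Choose $\lceil n/2\rceil$ pairs of players that cover the team. For each chosen pair $e=(i,i')$, choose $r$ distinct *hosts* outside $e$. For $j=1,\dots,r$, allocate:

- to the $j$-th host, a *table* of actions $h_{ej}(\alpha,\beta)$, for $\alpha,\beta\in Z$;
- to players $i$ and $i'$ respectively, *margin* actions $z^i_{ej}(\alpha)$ and $z^{i'}_{ej}(\beta)$, for $\alpha,\beta\in Z$.

Put the following joint actions in $D$.

1. **Large grids.** For $u,v\in Z^r$, the point $G_e(u,v)$ has player $i$ play $u$, player $i'$ play $v$, and the $j$-th host play $h_{ej}(u_j,v_j)$ for every $j$.
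2. **Small grids.** For each $j$ and $\alpha,\beta\in Z$, the point $F_{ej}(\alpha,\beta)$ consists of $z^i_{ej}(\alpha)$, $z^{i'}_{ej}(\beta)$ and $h_{ej}(\alpha,\beta)$.
3. **Pins.** To *pin* an action is to include the joint action in which it is the only non-default action. Include the all-default point. For each $e$, pin $h_{ej}(0,0)$ for $j\ge2$. Also pin $z^i_{ej}(0)$ for all $j$, where $i$ is the first player of $e$.

### 5.2 Amplifying the Measurements

Write an additive function as $\varphi(a)=d+\sum_i[a_i]$, where $[x]$ is the value of action $x$ and default actions have value zero.

A *subtraction gadget* on actions $x,y$ uses three fresh actions $y^-,p^-,p$ and adds the joint actions

$$
\{y,y^-\},\qquad \{x,y^-,p^-\},\qquad \{p^-,p\}
$$

to $D$. Assign the fresh actions to players in this order, so that the actions in each set have different owners. Each choice excludes at most two players. If $d=0$, then $\varphi$ vanishes at these three points exactly when

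$$
[y^-]=-[y],\qquad [p^-]=[y]-[x],\qquad [p]=[x]-[y].
$$

A further gadget on $p,p^-$ doubles the result.

For each player $i$, fix one chosen pair $e$ containing $i$. Whenever we discuss player $i$, we list its index first in tables and grids. For each $j$ and each $\alpha\ne0$, use $k+4$ gadgets to compute in turn

$$
B=[h_{ej}(0,0)]-[h_{ej}(\alpha,0)],\qquad C=[z^i_{ej}(\alpha)]-[z^i_{ej}(0)],\qquad \Delta=B-C, \tag{4}
$$

then $2\Delta,\dots,2^k\Delta$, and finally $B-2^k\Delta$. Pin the last output. Here $k$ is the least integer such that

$$
\Lambda:=\frac{2^k}{m^{2r-1}+m}\ge20\sqrt n .
$$

Finally, pin every action that has not been allocated.

### 5.3 Deployment

Take $r=2$ if $n=4$ and $r=3$ if $n\ge5$, with the largest $m$ for which the allocated actions fit. Let $\mathcal S$ be the set of targets in which every player's action is a word with no zero digit.

**Theorem 5.1 (exploration without prior knowledge).** *Fix $n\ge4$ and let $U$ be sufficiently large. Then $|D|\le nU^2$, the sets $\mathcal S$ and $D$ are disjoint, and*

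$$
\frac{|\mathcal S|}{U^n}=\begin{cases}1/16-o(1),&n=4,\\ 1-O(U^{-1/3}),&n\ge5.\end{cases}
$$

*For all $\delta\in(0,1)$ and $\kappa>0$, any weights that are constant and positive on $D$, and zero elsewhere, solve every target in $\mathcal S$.*

The proof is in Appendix A.5. Playing each point of $D$ once gives the remaining upper bounds in Table 1.

After independent random relabeling, the players need only a shared clock and their private permutations. The joint action at each step is then exactly uniform on $\mathcal A$. The strategy thus has the same one-step distributions as uniform exploration, and differs only in its correlation across time.

The theorem also applies to the expected objective. For $n\ge5$, the fixed distribution that is uniform on $D$ solves a $1-o(1)$ fraction of all $U^n$ targets at every step $T\ge1$. The $O(1)$ guarantee of [14] covers the $U$ diagonal targets of the two-player game. By (3), our guarantee cannot be extended to all targets.

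## 6 Conclusions

For the regularized joint Q learner in noiseless climb games with many actions, reliable non-adaptive exploration costs as much as the joint action space for up to four players. From five players on, it costs $\Theta(U^2)$ for any fixed positive failure probability.

The lower bounds concern this learner and do not cover strategies that react to rewards. The construction is deliberately ill-conditioned, and its proof uses both exact rewards and the absence of a penalty on the additive part. We have not determined the four-player cost for success probabilities between $1/16$ and $1-\varepsilon$.

# Appendix

## A Proofs

### A.1 Lemmas on the Learned Q Function

In Appendices A.1–A.4, $D$ denotes the support of the weights $c$ under consideration, and its points are called *visited*. Let $x_a\in\{0,1\}^{nU}$ concatenate the one-hot vectors of $a_1,\dots,a_n$. Then $g(a)=d+\langle\theta,x_a\rangle$ and $N_s(a)=\langle x_s,x_a\rangle$.

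Put $w=\kappa c/(1+\kappa c)$. Minimizing (1) over each $W(a)$ gives

$$
q_s=wR_s+(1-w)g_s,\qquad W_s=w(R_s-g_s)=\kappa c\,(R_s-q_s), \tag{5}
$$

and leaves the loss $\sum_a w(a)(g(a)-R_s(a))^2$. Hence $g_s=\Pi R_s$, where $\Pi$ sends a function to its $w$-weighted additive fit of least $\|\theta\|_2$.

The map $\Pi$ is linear and idempotent, fixes constants, and depends only on values on $D$. Its rank is the dimension of the space of additive functions restricted to $D$. If $f$ agrees on $D$ with an additive function with coefficients $\theta$, then $\Pi f$ has coefficients $P_D\theta$. Here $P_D$ is the orthogonal projection onto the span of $\{x_a-x_{a'}:a,a'\in D\}$.

**Lemma A.1 (identical hits).** *If $s\ne t$ are unvisited and $y_s=y_t$ on $D$, then they are not both solved. In particular, at most one target without hits is solved.*

*Proof.* By (2), $g_s-g_t$ has coefficients $-\gamma P_D(x_s-x_t)$. Therefore

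$$
\big(g_s(s)-g_s(t)\big)+\big(g_t(t)-g_t(s)\big)=-\gamma\|P_D(x_s-x_t)\|_2^2\le0 .
$$

Since $q=g$ at unvisited points, solving both targets would make both summands positive. A target without hits is unvisited and has $y_s=0$ on $D$, which gives the last claim. ∎

**Lemma A.2 (small corrections).** *Consider a schedule, and let $\eta=(|D|/U^4)^{1/5}$. There is a set $L\subseteq D$ such that all but an $O(\eta)$ fraction of targets $s$ have all their hits in $L$ and satisfy*

$$
|g_s(a)-\gamma(1-N_s(a))|\le\eta\qquad\text{for all }a\in L. \tag{6}
$$

We call targets with these two properties *regular*.

*Proof.* Visit counts are integers, so $w_0\le w<1$ on $D$, where $w_0=\kappa/(1+\kappa)$. Let $H$ be the orthogonal projection of $\mathbb R^D$ onto $\{\sqrt w\,g:g\text{ additive}\}$, and let $\ell_a=H_{aa}$. Then $\sum_a\ell_a\le nU$ and $|H_{aa'}|\le\sqrt{\ell_a\ell_{a'}}$.

Set $L=\{a\in D:\ell_a\le1/(\eta U)\}$, so that $|D\setminus L|\le n\eta U^2$. Each visited point is a hit for at most a $\binom n2U^{-2}$ fraction of targets. Thus only an $O(\eta)$ fraction have a hit outside $L$.

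On $D$, equation (2) gives $\sqrt w\,\big(g_s-\gamma(1-N_s)\big)=H(\sqrt w\,y_s)$. Hence

$$
\max_{a\in L}|g_s(a)-\gamma(1-N_s(a))|\le\frac{n}{\sqrt{w_0\eta U}}\sum_{a'\text{ a hit of }s}\sqrt{\ell_{a'}} .
$$

By Cauchy–Schwarz, the mean of the last sum over $s$ is at most $\binom n2U^{-2}\sqrt{nU|D|}$. The right side therefore has mean $O\big(\sqrt{|D|/(\eta U^4)}\big)=O(\eta^2)$. Markov's inequality completes the proof. ∎

**Lemma A.3 (short comparisons).** *Assume $\eta<\gamma/4$. Let $s$ be regular, unvisited and solved, and let $t\ne s$ be unvisited. Then $x_s-x_t$ is not a sum of one or two differences $x_a-x_{a'}$ with $a,a'\in L$.*

*Proof.* The function $f=g_s-\gamma(1-N_s)$ is additive, and $|f|\le\eta$ on $L$. Such a representation would give $f(s)-f(t)\le4\eta$. Then $q_s(s)-q_s(t)=g_s(s)-g_s(t)\le4\eta-\gamma<0$. ∎

### A.2 Proof for Theorem 4.1 (general bounds)

**The quadratic bound.** By Lemma A.1, a schedule of length $T$ solves at most $1+T\binom n2U^{n-2}$ targets. Rearranging gives the bound.

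**Sweeping.** Let $c\equiv c_*$, so that $w$ is constant. The mean of $R_s$ given $a_i$ is $U^{1-n}$ if $a_i=s_i$, and $\gamma(1-1/U)^{n-1}$ otherwise. Thus $g_s=\text{const}-\mu N_s$, where $\mu=\gamma(1-1/U)^{n-1}-U^{1-n}<\gamma$. For $a\ne s$, (5) gives

$$
q_s(s)-q_s(a)>w\delta-(1-w)n\gamma=(1-w)(\kappa c_*\delta-n\gamma)\ge0 .
$$

**Solving all targets.** Let $M$ be the matrix with columns $R_s$. Then $M=I+\gamma(J_U-I_U)^{\otimes n}$, where $J_U$ is the all-ones matrix. On additive functions of mean zero, $M$ acts as the scalar $\lambda=1-\gamma(U-1)^{n-1}$. If $\lambda\ge0$, then (3) is trivial, so assume $\lambda<0$.

Let $K$ be the operator that subtracts the mean over $\mathcal A$, and let $\varrho=\operatorname{rank}\Pi$. Since $\Pi$ is idempotent and fixes constants, $\operatorname{tr}(K\Pi)=\varrho-1$. The range of $K\Pi$ consists of additive functions of mean zero, so

$$
\sum_s(Kg_s)(s)=\operatorname{tr}(K\Pi M)=\operatorname{tr}(MK\Pi)=\lambda(\varrho-1).
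$$

The function $\sum_sR_s$ is constant, so $\sum_sW_s=0$ by (5). Consequently $\sum_s(KW_s)(s)=\sum_sW_s(s)$.

Suppose all targets are solved. Optimality of $d$ in (1) gives $\sum_ac(a)q_s(a)=\sum_ac(a)R_s(a)\ge0$. Hence $q_s(s)=\max q_s\ge0$, and $W_s(s)\le\kappa c(s)$ by (5). It follows that

$$
0<\sum_s(Kq_s)(s)\le\lambda(\varrho-1)+\kappa\sum_sc(s).
$$

It remains to bound $\varrho$. If two actions of player 1 were never played, both would have coefficient zero. Exchanging them would leave every $q_s$ unchanged, so a target containing either would not be solved. Thus at least $U-1$ actions of player 1 are played. Their indicators are linearly independent on $D$, so $\varrho\ge U-1$. This proves (3). ∎

### A.3 Proof for Theorem 4.2 (two and three players)

Here $|D|\le U^3$, so $\eta\le U^{-1/5}$ and only $o(U^n)$ targets are not regular.

**Unvisited targets.** For $n=2$, an unvisited target has no hit, so at most one is solved.

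For $n=3$, let $s$ be regular, unvisited and solved, with a hit $a\in L$. The points $a$ and $s$ differ in exactly one coordinate $i$. Label $s$ by $(i,a_i,s_i)$. If another such target $t$, with hit $a'$, had the same label, then $x_s-x_t=x_a-x_{a'}$. This contradicts Lemma A.3. So at most $3U^2+1$ regular unvisited targets are solved.

**Visited targets.** A regular visited target is its own hit and hence lies in $L$. We may therefore assume that $L$ is nonempty, and fix $a_0\in L$. All but an $n/U$ fraction of targets have $N_s(a_0)=0$. For a regular visited target with this property, (5) and (6) give

$$
q_s(a_0)\ge\gamma-\eta,\qquad q_s(s)\le\frac{\kappa c(s)+\gamma(1-n)+\eta}{1+\kappa c(s)} .
$$

If $s$ is solved, then

$$
c(s)>\frac{n\gamma-2\eta}{\kappa(\delta+\eta)} .
$$

Since $c(s)$ is an integer, $c(s)\ge c_*$ for large $U$. A schedule of length $T$ therefore solves at most $T/c_*+o(U^n)$ targets, uniformly over schedules. ∎

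### A.4 Proof for Theorem 4.3 (four players)

If the theorem fails, there is a sequence of schedules with $U\to\infty$ and $T=o(U^4)$ that solve a $1-o(1)$ fraction of targets. Then $\eta\to0$. Call a set of targets *negligible* if its size is $o(U^4)$. "Almost all" means all but a negligible set. Almost all targets are *good*, meaning regular, unvisited and solved.

**Step 1: hits come from matchings.** For a pair $I$ of players, view $L$ as a bipartite graph between the *halves* $[U]^I$ and $[U]^{I^c}$. Call a half *rich* if more than half of its $U^2$ extensions to a target are good. Only $o(U^2)$ halves are not rich.

Every half $V$ has at most one rich neighbor. Indeed, if $P\ne P'$ were two, some $V'$ would make both $(P,V')$ and $(P',V')$ good. The identity

$$
x_{(P,V')}-x_{(P',V')}=x_{(P,V)}-x_{(P',V)}
$$

would then contradict Lemma A.3.

Consequently, only $o(U^2)$ rich halves have a neighbor that is not rich. Also, the edges between rich halves form a matching. Call matched halves *partners*, and let $E_I\subseteq[U]^I$ be the set of halves that have a partner. Then $|E_I|=|E_{I^c}|$.

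For any target $s$, let $\Gamma(s)$ be the graph on the four players whose edges are the pairs $I$ with $s_I\in E_I$. For such an edge, let $a^I(s)\in L$ consist of $s_I$ and its partner. Call $s$ *typical* if:

- $s$ is good;
- each of its six halves is rich and has only rich neighbors;
- for each edge $I$ of $\Gamma(s)$, the point $a^I(s)$ agrees with $s$ only on $I$.

Given $s_I$, the last condition fails for $I$ with probability at most $2/U$. So almost all targets are typical.

The hits of a typical target are exactly the points $a^I(s)$, and $y_s=\gamma$ at each of them. Lemma A.1 now gives

$$
\text{distinct typical targets have distinct sets of hits.} \tag{7}
$$

If two typical targets differ only in coordinate $i$, and $i$ is isolated in both graphs, then they have the same hits. By (7), at most $U^3$ typical targets have $i$ isolated. Thus

$$
\text{for almost all }s,\ \Gamma(s)\text{ has no isolated vertex.} \tag{8}
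$$

**Step 2: complete graphs are rare.** For each of the three splits $\pi=\{I,I^c\}$, put $\Sigma_\pi=E_I\times E_{I^c}$. Let $\sigma_\pi$ be the involution of $\Sigma_\pi$ that replaces both halves by their partners. Then

$$
x_s+x_{\sigma_\pi s}=x_{a^I(s)}+x_{a^{I^c}(s)} .
$$

If $s\in\Sigma_\pi\cap\Sigma_{\pi'}$, it follows that $x_{\sigma_\pi s}-x_{\sigma_{\pi'}s}$ is a sum of two differences of points of $L$. By Lemma A.3, the two images coincide whenever both are good. The involutions are injective. Hence, for almost all $s$, all images $\sigma_\pi s$ that are defined are equal. Write $s'$ for their common value.

Consider such an $s$ with $\Gamma(s)$ complete, and let $h=s'_4$. The partners of $(s_1,s_2)$, $(s_1,s_3)$ and $(s_2,s_3)$ all assign $h$ to player 4. For fixed $h$, each of these three pairs has at most $U$ possible values, because partners are distinct.

The Loomis–Whitney inequality says that a set of triples whose three two-coordinate projections have size at most $U$ has at most $U^{3/2}$ elements. Summing over $h$ and $s_4$ gives at most $U^{7/2}$ targets. So the targets with complete $\Gamma(s)$ form a negligible set.

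**Step 3: the sets $\Sigma_\pi$ have negligible intersections.** By symmetry, take the splits $12|34$ and $13|24$. Let $X$ be the set of targets on which both involutions are defined and agree. By Step 2, it suffices to show that $X$ is negligible. The map $s\mapsto s'$ is an involution of $X$. For $s\in X$, define

$$
\tau(s)=(s_1,s'_2,s'_3,s_4).
$$

We first show that $\tau^{-1}(Y)$ is negligible whenever $Y$ is. For $j=2,3$, let $V_j(u,h)$ be the set of $v$ such that $(u,v)\in E_{1j}$ and its partner assigns $h$ to player 4. For fixed $j$ and $u$, these sets are disjoint as $h$ varies. Every $s\in X$ has $s_j\in V_j(s_1,s'_4)$ for $j=2,3$.

Fix $K\ge1$. At most $U^4/K$ targets in $X$ have $|V_2(s_1,s'_4)|\le U/K$, since $(s_1,s_3)$ determines $s'_4$. For the other targets, $s_1$ leaves at most $K$ choices for $s'_4$. Moreover, $\tau(s)$ and $s'_4$ determine $s$, through the partners of $(s'_3,s'_4)$ and $(s'_2,s'_4)$. Therefore

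$$
|\tau^{-1}(Y)|\le U^4/K+K|Y| .
$$

Since $K$ is arbitrary, the claim follows.

Suppose $X$ is not negligible. Then, for some large $U$, there is $s\in X$ such that $s$, $s'$, $\tau(s)$ and $\tau(s')$ are all typical and none has a complete graph. Put

$$
P=(s_1,s_4),\quad P'=(s'_1,s'_4),\quad Q=(s_2,s_3),\quad Q'=(s'_2,s'_3).
$$

The four targets form the product $\{P,P'\}\times\{Q,Q'\}$. They are distinct, since typicality gives $s_i\ne s'_i$ for all $i$. Each of them agrees with the four visited points

$$
(s_1,s_2,s'_3,s'_4),\quad(s'_1,s'_2,s_3,s_4),\quad(s_1,s'_2,s_3,s'_4),\quad(s'_1,s_2,s'_3,s_4)
$$

on the pairs $12,34,13,24$, in some order. So they share these four hits, and any further hit comes from the pair $14$ or $23$.

If $E_{14}$ meets $\{P,P'\}$ and $E_{23}$ meets $\{Q,Q'\}$, one of the four graphs is complete, a contradiction. If $E_{14}$ misses $\{P,P'\}$, then $(P,Q)$ and $(P',Q)$ have the same hits, contradicting (7). The case of $E_{23}$ is symmetric. Hence $X$ is negligible.

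**Step 4: the contradiction.** Pass to a subsequence on which $|E_I|/U^2$ converges, and call the limit $e_\pi$ for $I\in\pi$. Step 3 gives

$$
\sum_\pi e_\pi^2\le1 . \tag{9}
$$

Suppose some $e_\pi=1$. Then the other two limits vanish. For almost all $s$, the targets $s$ and $\sigma_\pi s$ are distinct and typical, and their graphs have only the two edges of $\pi$. They have the same hits, contradicting (7). So every $e_\pi<1$.

For an action $u$ of player $i$, let $d_{ij}(u)$ be the fraction of actions $v$ of player $j$ with $(u,v)\in E_{ij}$. Given $s_i=u$, vertex $i$ is isolated with probability $\prod_{j\ne i}(1-d_{ij}(u))$. By (8) and Markov's inequality, all but $o(U)$ actions $u$ can be assigned to a player $j\ne i$ with $d_{ij}(u)\ge1-o(1)$, uniformly in $u$.

Pass to a subsequence on which the assigned fractions converge. Draw an arrow $i\to j$ if the limiting fraction of player $i$'s actions assigned to $j$ is positive. Every vertex has at least two outgoing arrows, since a single one would force some $e_\pi=1$.

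There is no directed four-cycle. Otherwise, a positive fraction of targets would have each action assigned to the next player on the cycle. Almost all of these targets would have the cycle in $\Gamma(s)$. They would lie in two of the sets $\Sigma_\pi$, contrary to Step 3.

Every vertex also has an incoming arrow. If vertex 4, say, had none, then for almost all $s$ the graph $\Gamma(s)$ restricted to $\{1,2,3\}$ would have no isolated vertex. It would thus have at least two edges. The pairs $12,13,23$ lie in different splits, so $\sum_\pi e_\pi\ge2$. Then $\sum_\pi e_\pi^2\ge4/3$, contrary to (9).

Now Hall's condition holds for the arrows. Sets of one or two vertices have at least two out-neighbors. Sets of three have at least three, because there are no loops, and the full set has four. So the arrows contain a permutation without fixed points, which must consist of two 2-cycles.

Relabel so that $1\leftrightarrow2$, $3\leftrightarrow4$ and $1\to3$. Each vertex needs a second outgoing arrow:

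- The arrow $4\to2$ would close the cycle $(1,3,4,2)$, so $4\to1$.
- The arrow $2\to3$ would close the cycle $(1,2,3,4)$, so $2\to4$.
- The arrow $3\to1$ would close the cycle $(1,2,4,3)$, so $3\to2$.

But then $(1,3,2,4)$ is a directed four-cycle, a contradiction. ∎

### A.5 Proof for Theorem 5.1 (exploration without prior knowledge)

**Step 1: counting.** Since $k=O(\log m)$, margins and gadgets use $O(m\log m)$ actions in total.

For $n=4$, each player has $m^2$ words and hosts one table. It needs $2m^2+O(m\log m)$ actions, so $m^2=(1/2-o(1))U$. For $n\ge5$, each player needs $m^3+O(m^2)$ actions, so $m=U^{1/3}-O(1)$. The stated densities follow from $|\mathcal S|=(m-1)^{rn}$.

The large grids contain $\lceil n/2\rceil m^{2r}\le\lceil n/2\rceil U^2$ points, and $D$ has $O(U)$ other points. Hence $|D|\le nU^2$ for large $U$. No point of $D$ contains more than two nonzero words, so $D\cap\mathcal S=\emptyset$.

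**Step 2: pins and gadgets are fitted exactly.** Fix $s\in\mathcal S$, and write $s_{ij}\ne0$ for digit $j$ of $s_i$. The hits of $s$ are the points $G_e(s_i,s_{i'})$, one for each chosen pair $e=(i,i')$. Let $y$ be their indicator, so that $R_s=\gamma(1-N_s+y)$ on $D$. Define the additive function $\varphi$ by

$$
g_s=\gamma(1-N_s+\varphi).
$$

The weights are constant on $D$, so $\varphi$ is an unweighted least-squares fit of $y$ on $D$. For any additive function, the quantity $\Delta$ in (4) is a difference of grid values:

$$
\Delta=\varphi(F_{ej}(0,0))-\varphi(F_{ej}(\alpha,0)). \tag{10}
$$

We claim that any additive function can be changed to vanish at all non-grid points of $D$, while keeping its values on all grids. This takes three operations.

1. Set $d=0$. Add a constant to each table and each margin that contains a pin of Section 5.1, so that the pinned action has value zero. Each grid has now changed by a constant. Restore each large grid by adding a constant to its first table. Then restore each small grid by adding a constant to its unpinned margin.

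2. Fix $i$, $j$ and $\alpha\ne0$. Add $t$ to every word of player $i$ whose $j$-th digit is $\alpha$. For every chosen pair $e$ containing $i$, subtract $t$ from row $\alpha$ of $h_{ej}$ and add $t$ to $z^i_{ej}(\alpha)$. This preserves all grid values and the pins from operation 1. By (10), it preserves every $\Delta$. It increases the quantity $B$ for $(i,j,\alpha)$ by $t$ and changes no other $B$. We can therefore arrange $B=2^k\Delta$ for all triples.

3. Give each gadget action its prescribed value, and each unallocated action the value zero. The pinned outputs $B-2^k\Delta$ are zero by operation 2.

This proves the claim. Since $y=0$ off the grids, the minimizer $\varphi$ must vanish at every non-grid point of $D$. It must also be a least-squares fit of $y$ on the grids alone. In particular, $d=0$ and $B=2^k\Delta$ for every triple. With $\nu=\sqrt n$, we also have

$$
|\varphi|\le\|y\|_2\le\nu\qquad\text{on all grids,} \tag{11}
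$$

because the fitted grid values form an orthogonal projection of $y$.

**Step 3: the measurement.** Fix $e=(i,i')$ and $j$. Let $\mathcal V$ be the space of $m\times m$ arrays with zero row and column sums. Define the arrays

$$
h(\alpha,\beta)=[h_{ej}(\alpha,\beta)],\qquad f(\alpha,\beta)=\varphi(F_{ej}(\alpha,\beta)).
$$

We use the normal equations of the fit on the grids. Those for the margin actions say that $f\in\mathcal V$. Also, $f-h$ is a sum of a row function and a column function. Hence $\langle f,\psi\rangle=\langle h,\psi\rangle$ for all $\psi\in\mathcal V$.

Now perturb the table by $\psi\in\mathcal V$. On the large grid, every term of $\varphi(G_e(u,v))$ other than $h(u_j,v_j)$ is independent of $u_j$ or of $v_j$. Such a term is orthogonal to $\psi(u_j,v_j)$. Each table entry occurs $m^{2r-2}$ times in the large grid and once in the small grid. The normal equation is therefore

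$$
(m^{2r-2}+1)\langle f,\psi\rangle=\psi(s_{ij},s_{i'j}).
$$

Since $f\in\mathcal V$, this determines $f$:

$$
f(\alpha,\beta)=\frac{\big(\mathbf 1[\alpha=s_{ij}]-1/m\big)\big(\mathbf 1[\beta=s_{i'j}]-1/m\big)}{m^{2r-2}+1}.
$$

Both target digits are nonzero. By (10), for every triple $(i,j,\alpha)$,

$$
\Delta=\frac{\mathbf 1[\alpha=s_{ij}]}{m^{2r-1}+m},\qquad B=\Lambda\,\mathbf 1[\alpha=s_{ij}]. \tag{12}
$$

**Step 4: the values of the actions.** Write $\pm t$ for an error of absolute value at most $t$. Compare $G_e(u,0)$ with $G_e(0,0)$, where $e$ is the pair fixed for player $i$. By (11) and (12), every word $u$ of player $i$ satisfies

$$
[u]=\Lambda\,|\{j:u_j=s_{ij}\}|\pm2\nu . \tag{13}
$$

Next, let $e$ be any chosen pair containing $i$. Make the same comparison for the word with digit $\alpha$ in position $j$ and zeros elsewhere. Together with (13), this gives

$$
[h_{ej}(0,0)]-[h_{ej}(\alpha,0)]=\Lambda\,\mathbf 1[\alpha=s_{ij}]\pm4\nu .
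$$

We can now bound all actions that are not words, using (11) throughout.

- The pins and the point $G_e(0,0)$ give $|[h_{ej}(0,0)]|\le\nu$. Hence $|[h_{ej}(\alpha,0)]|\le\Lambda+5\nu$.
- At $F_{ej}(0,0)$ one margin action is pinned, so both have absolute value at most $2\nu$. Comparing $F_{ej}(\alpha,0)$ with $F_{ej}(0,0)$ gives $[z^i_{ej}(\alpha)]=\Lambda\,\mathbf 1[\alpha=s_{ij}]\pm8\nu$, for either player $i$ of $e$.
- Every margin value is thus at least $-8\nu$. The small grids then show that every table value is at most $17\nu$.
- Up to sign, every gadget value is one of $[h_{ej}(\alpha,0)]$, $[z^i_{ej}(0)]$, $B$, $B-\Delta$, $0$, or $2^l\Delta$ with $0\le l\le k$. Each has absolute value at most $\Lambda+5\nu$.
- Unallocated actions have value zero.

Since $r\ge2$, every action of player $i$ other than $s_i$ has value at most $(r-1)\Lambda+17\nu$. By (13), $[s_i]\ge r\Lambda-2\nu$. So $[s_i]$ exceeds the value of every other action of player $i$ by at least $\Lambda-19\nu>1$.

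**Step 5: the greedy joint action.** We have

$$
g_s(a)=\gamma\Big(1+\sum_i\big([a_i]-\mathbf 1[a_i=s_i]\big)\Big).
$$

By Step 4, $s$ is the unique maximizer of $g_s$. Comparing with the all-default point gives $g_s(s)>\gamma$. Since $s$ is unvisited, $q_s(s)=g_s(s)$. For every $a\ne s$, equation (5) gives

$$
q_s(a)\le\max\{\gamma,\ g_s(a)\}<g_s(s)=q_s(s).
$$

Hence $s$ is solved. ∎
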